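# Estimation for Monotone Sampling: The Price of Competitive Customization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a query is answered from a random sample, the estimator should be accurate on the data we expect and never far from optimal on other data. For monotone sampling, Cohen proved that one particular estimator, L\*, is 4-competitive and dominates the Horvitz–Thompson estimator. Her customized estimators come with no such guarantee.

We extend her theorem from L\* to every choice of estimator. Given any unbiased nonnegative estimator and any $\epsilon>0$, there is an admissible one whose expected square is at most $1+\epsilon$ times as large on every data vector, and whose competitive ratio is at most $\frac1{4\epsilon}+7$. For small $\epsilon$, the ratio $\frac1{5\epsilon}$ cannot be guaranteed. When the goal is near-optimality on one preferred data vector, we show that the best ratio is $\frac{1+o(1)}{8\epsilon}$. When the estimator to be matched is Horvitz–Thompson, no loss is needed and the constant 4 can be halved: there is an admissible 2-competitive estimator that dominates it.

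## 1 Introduction

A sample of a large data set can answer queries that were not anticipated when it was drawn. How well it does so depends on the estimator. Queries are typically sums of nonnegative per-item terms, so we require the estimate of each term to be *unbiased* and *nonnegative*. Both requirements are part of the word *estimator* below.

We use the model of Cohen [5].

> A *monotone estimation problem* consists of a data domain $\mathbf V$, a function $f:\mathbf V\to[0,\infty)$, and a sampling scheme driven by a uniform seed $u\in(0,1]$. On data $v$, the outcome reveals $u$ and the set $S^*(u,v)$ of data vectors that would produce the same outcome. This set grows with $u$. The task is to estimate $f(v)$ from the outcome.

The main example is coordinated sampling, restricted to one item. Its simplest case is PPS sampling of a number $v\in[0,1]$, which is revealed exactly when $u\le v$.

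Write $\|\hat f\|_v^2=\int_0^1\hat f(u,v)^2\,du$, and let $\mathrm{opt}(v)$ be its minimum over all estimators. Usually no estimator attains this minimum for every $v$. An estimator is *$c$-competitive* [7] if $\|\hat f\|_v^2\le c\,\mathrm{opt}(v)$ for all $v$. It *dominates* another if its variance is no larger on any $v$. It is *admissible* if no estimator dominates it with strict inequality somewhere.

Cohen [5] offers two ways of choosing an estimator. The first is the L\* estimator, which is 4-competitive and dominates the Horvitz–Thompson (HT) estimator [9]. The second is *customization*: order-optimal estimators, such as U\*, favor the data patterns that the user expects. A user who takes the second route gives up the worst-case guarantee. In later work [6], Cohen reduced the ratio to $27/8$ with the $\alpha$L\* estimator and gave a computational lower bound of 1.44. That estimator does not dominate HT.

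Related questions arise in online speed scaling [10]. Reading the seed as time remaining and the estimate as speed gives quadratic energy minimization with a common deadline. Under this reading, L\* is the Optimal Available algorithm analyzed in [3], and $\alpha$L\* is the qOA algorithm of [2], whose ratio for quadratic power is at most about 2.4. Bamas et al. [1] introduced the idea of making an arbitrary online schedule robust at a loss of $1+\epsilon$. Their convolution method gives ratio $O(\epsilon^{-2})$ for quadratic power, and they show that some trade-off is necessary. In statistics, using prior knowledge subject to a worst-case constraint goes back to Hodges and Lehmann [8].

### Contributions

**Competitiveness for every customization.** Let $c(\epsilon)$ be the infimum of the numbers $c$ with the following property: for every problem and every estimator $\hat g$, some $c$-competitive estimator $\hat f$ satisfies $\|\hat f\|_v^2\le(1+\epsilon)\|\hat g\|_v^2$ for all $v$. We prove (Sections 3 and 4)
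$$\frac1{5\epsilon}\ \le\ c(\epsilon)\ \le\ \min\Big\{\frac1{2\epsilon}+4,\ \frac1{4\epsilon}+7\Big\},$$
where the lower bound is for sufficiently small $\epsilon$. The upper bound comes from an explicit *throttled estimator*, which satisfies the stronger guarantee
$$\mathrm{Var}[\hat f\mid v]\le\mathrm{Var}[\hat g\mid v]+\epsilon\,\mathrm{opt}(v).$$
The reference $\hat g$ may be U\*, any order-optimal estimator, or an estimator fitted to a prior.

**A preferred data vector.** Define $c_1(\epsilon)$ in the same way, requiring only $\|\hat f\|_{v_0}^2\le(1+\epsilon)\,\mathrm{opt}(v_0)$ for one given $v_0$. Here the throttled estimator has the optimal leading constant. For every $\epsilon>0$,
$$\frac1{8\epsilon}-\frac34\ \le\ c_1(\epsilon)\ \le\ \frac1{8\epsilon}+\frac1{2\sqrt\epsilon}+\frac92 .$$

**The L⁺ estimator.** In Section 5 we construct an estimator that dominates HT and is 1.99-competitive. On every data vector, its variance exceeds that of L\* by at most $0.091\,\mathrm{opt}(v)$.

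**Admissibility.** All these guarantees can be met by admissible estimators (Lemma 2.2). This needs its own argument, since L\* itself can be inadmissible on a continuous domain (Example 1).

## 2 Preliminaries

As in [5], we assume that the problem has an estimator with finite variances. We usually fix $v$ and abbreviate $f=f(v)$. All claims are trivial when $f=0$, so assume $f>0$. Estimates are extended by zero to $u>1$. Norms and inner products are those of $L^2(0,\infty)$.

The outcome at seed $t$ determines the outcomes at all larger seeds. A formula that uses only those outcomes therefore defines a function of the outcome. Derivatives in such formulas are taken from the right, and are set to zero where they do not exist or are infinite.

**The lower bound function.** Let $F(u)=\inf\{f(z):z\in S^*(u,v)\}$ for $u\le1$, and $F(u)=0$ for $u>1$. Call $\phi\ge0$ *feasible for $F$* if its *cumulative* $\Phi(t)=\int_t^\infty\phi$ satisfies $\Phi\le F$ and $\Phi(0)=F(0^+)$. We use three facts from [5, 7].

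* **(F1)** $F$ is nonincreasing and $F(0^+)=f$. The estimates of any estimator on data $v$ are feasible for $F$.
* **(F2)** Let $H$ be the greatest convex minorant of $F$, and let $h$ be its negated left derivative. Then $h$ is the unique feasible function of minimum norm. Some estimator equals $h$ on data $v$, so $\mathrm{opt}(v)=\|h\|^2$. Such an estimator is called *$v$-optimal*.
* **(F3)** The L\* estimates and their cumulative are
$$\ell(t)=\int_t^\infty\frac{F(t)-F(u)}{u^2}\,du,\qquad \mathcal L(t)=t\int_t^\infty\frac{F(u)}{u^2}\,du=F(t)-t\ell(t).$$
The function $\ell$ is feasible and nonincreasing, and $\|\ell\|^2\le4\|h\|^2$.

We also write $\mathrm{opt}(F)$, or just $\mathrm{opt}$, for $\|h\|^2$. This notation applies to any bounded nonincreasing $F$ that vanishes beyond 1.

**Levels.** For a level $m\in[0,f]$ define
$$a(m)=\sup\{u\le1:F(u)\ge m\},\qquad \lambda(m)=\int_0^\infty\frac{(m-F(u))_+}{u^2}\,du,\qquad \sigma(m)=\sup_{u>0}\frac{m-F(u)}u,$$
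with $\sup\emptyset=0$. The quantity $\sigma$ corresponds to the maximum intensity in speed scaling [3, 10]. For $m\le F(t)$, all three are determined by the outcome at seed $t$. By Fubini's theorem and (F3),
$$\lambda(m)=\int_0^m\frac{dx}{a(x)},\qquad \lambda(F(t))=\ell(t).\tag{1}$$

Put $P(s)=\int_0^\infty(h-s)_+$ for $s\ge0$. A line lies below $F$ exactly when it lies below $H$, so
$$\sigma(m)\le s\iff m\le\inf_{u>0}\,(F(u)+su)=\inf_{u>0}\,(H(u)+su)=f-P(s).\tag{2}$$
Thus $\{m:\sigma(m)>s\}$ has measure $P(s)$, and
$$2\int_0^f\sigma(m)\,dm=2\int_0^\infty P(s)\,ds=\mathrm{opt}.\tag{3}$$

**The excess.** The *excess* of a feasible $\phi$ is
$$e(t)=\phi(t)-\frac{F(t)-\Phi(t)}t .$$
It measures how far the estimate lies above the lower end of the optimal range of [5]. The excess of L\* is zero. Define
$$E(t)=\int_t^\infty\frac{e(u)}u\,du,\qquad y(t)=\frac{f-F(t)}t .$$
We use the theorem of Brown, Halmos and Shields [4] that $I-A$ is unitary on $L^2(0,\infty)$, where $A\phi(t)=\frac1t\int_0^t\phi$.

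**Lemma 2.1.**

(a) *A feasible $\phi$ satisfies $\Phi=\mathcal L+tE$ and $E\le\ell$. If $\phi\in L^2$, then $\|\phi\|=\|e-y\|$. In particular, $\|y\|=\|\ell\|$.*

(b) *If $e\ge0$ is in $L^2(0,1)$ and $E\le\ell$, then $\phi=\ell-E+e$ is feasible, is square integrable, and has excess $e$.*

*Proof.* (a) We have $(\Phi/t)'=-e/t-F/t^2$, and integration gives $\Phi=\mathcal L+tE$. Hence $t(\ell-E)=F-\Phi\ge0$. Since $A\phi=(f-\Phi)/t$, we have $\phi-A\phi=e-y$.

(b) Here $0\le\phi\le\ell+e$. The cumulative of $\phi$ is $\mathcal L+tE$, which lies between $\mathcal L$ and $F$. Finally, $(F-\Phi)/t=\ell-E$. ∎

**Admissibility.** L\* is stated to be admissible in [5]. The following example shows that this can fail when the competing estimator need not be monotone.

> **Example 1.** Take PPS sampling on $[0,1]$ and $f(v)=1-v$. The L\* estimate is $-\ln\max\{u,v\}$, with expected square $\int_v^1(-2\ln u)\,du$. Now estimate $3(1-\sqrt u)$ when $u>v$ and $2(1-\sqrt v)$ when $u\le v$. This is unbiased. With $z=1-\sqrt u$, its expected square is $\int_v^1(4z+z^2)\,du$. Since $-2\ln u=-4\ln(1-z)\ge4z+2z^2$, it is strictly better than L\* for every $v<1$.

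**Lemma 2.2.** *Every estimator $\hat f$ with finite variances is dominated by an admissible estimator.*

*Proof.* Let $K_v$ be the weakly compact set of nonnegative $\phi\in L^2(0,1)$ with $\int\phi=f(v)$ and $\|\phi\|\le\|\hat f\|_v$. Let $K\subseteq\prod_vK_v$ consist of the families in which, for all $v$ and $z$, we have $\phi_v=\phi_z$ almost everywhere on the seeds where $v$ and $z$ have the same outcome. The set $K$ is nonempty and closed, hence compact.

Preorder $K$ by comparing norms coordinatewise. The families below a given one form a closed set, so every chain has a lower bound. Zorn's lemma gives a minimal family $(\phi_v)$.

To realize this family as an estimator, fix nonnegative representatives and well-order $\mathbf V$. On an outcome with seed $u$, output $\phi_z(u)$, where $z$ is the least element of $S^*$. For fixed $v$, this $z$ is monotone in $u$. Its level sets form a well-ordered family of disjoint intervals, so there are countably many. On each of them the output equals $\phi_v$ almost everywhere. The estimator thus realizes $(\phi_v)$, and minimality makes it admissible. ∎

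## 3 The Throttled Estimator

Lemma 2.1 shows that the excess acts as a prediction of $y$, which the outcome does not reveal. A customized estimator uses a large excess when it expects $f$ to be much larger than the current lower bound. We follow these predictions, but limit their total square by a budget derived from (3).

Fix a reference estimator $\hat g$ and a parameter $C>0$. Let $e_g$ be the excess of $\hat g$, and let $E_g(t)=\int_t^\infty e_g(u)\,du/u$. For $t\in(0,1]$ put
$$E(t)=\max_{t\le u\le1}E_g(u),\qquad e(t)=-tE'(t),\qquad \mu(t)=\lambda^{-1}(E(t)).$$
Since $\ell$ is nonincreasing, $0\le E\le\ell$. By (1), $\mu(t)$ is well defined and at most $F(t)$, so $a(\mu(t))\ge t$. Define
$$\beta(t)=2C\,\sigma(\mu(t))\,\frac{a(\mu(t))}t,\qquad e^\circ(t)=\min\Big\{e(t),\sqrt{\beta(t)e(t)}\Big\}.$$
The *throttled estimator* is
$$\hat f^{(C)}(t,v)=\ell(t)+e^\circ(t)-\int_t^1\frac{e^\circ(u)}u\,du .$$
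Every term is determined by the outcome at seed $t$.

**Theorem 3.1.** *$\hat f^{(C)}$ is unbiased and nonnegative, and for every $v$:*

(i) $\ \|\hat f^{(C)}\|_v^2\le(4+C)\,\mathrm{opt}(v)$.

(ii) $\ \|\hat f^{(C)}\|_v^2\le\|\hat g\|_v^2+\min\Big\{\dfrac1{2C},\ \dfrac1{4C}+\dfrac4{7C^2}\Big\}\,\mathrm{opt}(v)$.

(iii) *If $\hat g$ is $v$-optimal and $C>\frac12$, then* $\ \|\hat f^{(C)}\|_v^2\le\Big(1+\dfrac1{4(\sqrt{2C}-1)^2}\Big)\mathrm{opt}(v)$.

The upper bounds on $c(\epsilon)$ follow by taking $C=\frac1{2\epsilon}$ or $C=\frac1{4\epsilon}+\frac{16}7$. The upper bound on $c_1(\epsilon)$ follows by taking a $v_0$-optimal reference and $C=\frac12\big(1+\frac1{2\sqrt\epsilon}\big)^2$. When the reference is L\*, the construction returns L\* for every $C$.

We first prove (i) and bound the loss by an expression that depends only on the hull $H$. For $0<m<f$, let $T(m)$ be the unique solution of $H(T(m))=m$. Then $T(m)\le a(m)$. Put
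$$\bar h=Ah,\qquad Y(m)=\frac{f-m}{T(m)}=\bar h(T(m)),\qquad \Lambda(\beta,y)=2\int_0^1\Big(y-\frac\beta{x^3}\Big)_+dx .$$
The function $\Lambda$ is homogeneous of degree one, and is convex and nondecreasing in $y$. It equals $\beta+2y-3(\beta y^2)^{1/3}$ for $y\ge\beta$, and zero otherwise.

**Lemma 3.2.** *$\hat f^{(C)}$ is an estimator and satisfies* (i). *Moreover,*
$$\|\hat f^{(C)}\|_v^2\le\|\hat g\|_v^2+\int_0^f\Lambda\big(2C\sigma(m),Y(m)\big)\,dm.\tag{4}$$
*If $\hat g$ is $v$-optimal, the integral can be restricted to $U=\{m:h(T(m))>2C\sigma(m)\}$.*

*Proof.* The function $E$ is nonincreasing and locally absolutely continuous, with $E(1)=0$. By (1) and a change of variables, every Borel $\psi\ge0$ satisfies
$$\int_0^1\psi(\mu(t))\,a(\mu(t))\,\frac{e(t)}t\,dt\le\int_0^f\psi(m)\,dm.\tag{5}$$
In particular, $e=0$ almost everywhere on the set where $\mu\in\{0,f\}$.

Taking $\psi=2C\sigma$ and using (3) gives $\|e^\circ\|^2\le\int\beta e\le C\,\mathrm{opt}$. Since $0\le e^\circ\le e$, Lemma 2.1(b) applies to $e^\circ$, so $\hat f^{(C)}$ is an estimator. Both $e^\circ$ and $y$ are nonnegative, and therefore
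$$\|\hat f^{(C)}\|_v^2=\|e^\circ-y\|^2\le\|e^\circ\|^2+\|y\|^2\le(C+4)\,\mathrm{opt}.$$

For (4), assume $\|\hat g\|_v<\infty$. Almost everywhere, $e$ equals either $0$ or $e_g$, so $\|e\|\le\|e_g\|$. Writing $y(t)=\frac1t\int_0^f\mathbf 1[F(t)<m]\,dm$ gives
$$\langle e,y\rangle=\int_0^fE(a(m))\,dm\ \ge\ \int_0^fE_g(a(m))\,dm=\langle e_g,y\rangle .$$
Hence $\|e-y\|\le\|e_g-y\|=\|\hat g\|_v$.

Next we claim that, pointwise,
$$(e^\circ-y)^2-(e-y)^2\le e\,\Lambda(\beta,y)\,\mathbf 1[e>\beta].\tag{6}$$
If $e\le\beta$, then $e^\circ=e$. If $e>\beta\ge y$, then $y\le e^\circ\le e$ and the left side is nonpositive. In the remaining case the left side equals $e\big(\beta+2y-e-2y\sqrt{\beta/e}\big)$, and the AM–GM inequality gives $e+2y\sqrt{\beta/e}\ge3(\beta y^2)^{1/3}$.

With $m=\mu(t)$, we have $y(t)\le(f-m)/t\le Y(m)\,a(m)/t$. Thus
$$\Lambda(\beta(t),y(t))\le\frac{a(m)}t\,\Lambda\big(2C\sigma(m),Y(m)\big).$$
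Integrating (6) and applying (5) proves (4).

Finally, let $\hat g$ be $v$-optimal. For almost every $t$ with $e(t)>\beta(t)$,
$$h(t)\ge e_g(t)=e(t)>2C\sigma(\mu(t)).$$
It remains to show that $h(T(\mu(t)))\ge h(t)$. Let $t_1$ be the least point of $[t,1]$ with $H(t_1)=F(t_1^+)$. The hull is affine on each component of the open set $\{u:H(u)<F(u^+)\}$, so $h(t_1)=h(t)$. Also,
$$E(t)\ge E_g(t_1)=\frac{H(t_1)-\mathcal L(t_1)}{t_1}=\int_{t_1}^\infty\frac{F(t_1^+)-F(u)}{u^2}\,du=\lambda(H(t_1)).$$
Hence $\mu(t)\ge H(t_1)$ and $T(\mu(t))\le t_1$. The claim follows because $h$ is nonincreasing. ∎

**Lemma 3.3.** *For $\theta>0$, let $I(\theta)=\int_0^f\big(Y(m)-\sigma(m)/\theta\big)_+dm$. Then*
$$I(\theta)\le\min\{2\theta,\ \theta+8\theta^2\}\,\mathrm{opt}.$$

*Proof.* Write $I(\theta)=\int_0^\infty n(z)\,dz$, where $n(z)$ is the measure of $\{m:\sigma(m)/\theta<z<Y(m)\}$. Let
$$\Omega=\{t>0:\sigma(H(t))<\theta\bar h(t)\}.$$
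Suppose $m$ is counted by $n(\bar h(t))$. Then $T(m)<t$, so $m\ge H(t)$ and $t\in\Omega$. By (2), $m-H(t)\le t\sigma(m)<\theta t\bar h(t)$. Consequently $n(\bar h(t))\le\theta t\bar h(t)\mathbf 1_\Omega(t)$.

Substitute $z=\bar h(t)$ and use $-\bar h'=(\bar h-h)/t\ge0$. This gives
$$I(\theta)\le\theta\int_\Omega\bar h\,(\bar h-h)\,dt.\tag{7}$$
Since $I-A$ is unitary, $\|\bar h-h\|=\|h\|$ and $\|\bar h\|\le2\|h\|$. The Cauchy–Schwarz inequality now gives $I(\theta)\le2\theta\,\mathrm{opt}$.

For the second bound, insert $\bar h(\bar h-h)\le(\bar h-h)^2+\bar hh$ into (7). The first term has integral at most $\mathrm{opt}$. For the other, the bound just proved gives
$$\int_\Omega\bar hh\,dt=\int_{\{\sigma<\theta Y\}}Y\,dm\le2I(2\theta)\le8\theta\,\mathrm{opt}.\qquad∎$$

**Proof of Theorem 3.1.** Part (i) is in Lemma 3.2. The integral in (4) equals $2\int_0^1I(x^3/(2C))\,dx$, so Lemma 3.3 gives (ii).

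For (iii), put $\eta=(2C)^{-1/2}<1$. Let $m_1<m_2$ both belong to $U\cap\{\eta s<\sigma\le s\}$. By (2), $m_2-m_1\le sT(m_1)$. On $(0,T(m_1)]$ we have $h>2C\eta s=s/\eta$, so $T(m_1)-T(m_2)\le\eta T(m_1)$. It follows that $\int_{m_1}^{m_2}dm/T(m)\le s/(1-\eta)$. Summing over $s,\eta s,\eta^2s,\dots$ yields
$$\int_{U\cap\{\sigma\le s\}}\frac{dm}{T(m)}\le\frac s{(1-\eta)^2}.$$
Since $\Lambda$ decreases to zero in its first argument, every $z\ge0$ satisfies
$$\int_U\Lambda(2C\sigma(m),z)\,\frac{dm}{T(m)}\le\frac1{(1-\eta)^2}\int_0^\infty\Lambda(2Cs,z)\,ds=\frac{z^2}{8C(1-\eta)^2}.$$
Now $Y(m)$ is the average of $h$ over $(0,T(m))$. By Jensen's inequality,
$$\int_U\Lambda(2C\sigma,Y)\,dm\le\int_0^1\!\!\int_U\Lambda(2C\sigma(m),h(u))\,\frac{dm}{T(m)}\,du\le\frac{\mathrm{opt}}{4(\sqrt{2C}-1)^2}.\qquad∎$$

## 4 Lower Bounds

**Theorem 4.1.** *The following hold already for PPS sampling of a single number.*

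(a) *For every $c\ge1$, there is a problem in which each $c$-competitive estimator has $\|\hat f\|_0^2\ge\big(1+\frac1{8c+6}\big)\mathrm{opt}(0)>0$. Hence $c_1(\epsilon)\ge\frac1{8\epsilon}-\frac34$.*

(b) *For all sufficiently small $\epsilon$, there are a problem and an estimator $\hat g$ such that no $\frac1{5\epsilon}$-competitive estimator satisfies $\|\hat f\|_v^2\le(1+\epsilon)\|\hat g\|_v^2$ for all $v$.*

Together with Theorem 3.1(iii), this shows that matching an entire estimator has a strictly larger leading constant than matching the optimum on one vector.

Both instances have the following form. Given a bounded, nonincreasing, left-continuous $F$, let $f(v)=F(v)$ and $f(0)=F(0^+)$. The lower bound function of $v$ is then $F(\max\{u,v\})$, and $v$ has the same outcome as $0$ for $u>v$. Any function feasible for $F$ extends to an estimator: use it on unrevealed outcomes, and once $v$ is revealed, use the constant that gives unbiasedness.

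**Lemma 4.2.** *Let $0\le x_1<x_2$. Let $g:(0,x_2]\to(0,1]$ be nondecreasing, and constant on $(0,x_1]$. If $\int_0^x\phi^2\le\int_0^xg^4$ for all $x\in[x_1,x_2]$, then*
$$\int_0^{x_2}\big[(1-\phi)^2-(1-g)^2\big]\ \ge\ \int_0^{x_2}(g^4-3g^2+2g).$$

*Proof.* The function $k=g^{-2}-1$ is, almost everywhere, a nonnegative mixture of indicators of intervals $(0,x]$ with $x\in[x_1,x_2]$. Hence $\int k\phi^2\le\int kg^4$. Pointwise, $(1-\phi)^2+k\phi^2$ is minimized at $\phi=g^2$. These two facts give $\int(1-\phi)^2\ge\int(1-g^2)^2$. ∎

**Proof of Theorem 4.1(a).** Let $x_2=3/(4c+3)$ and $g(x)=\min\{1,\sqrt{x/x_2}\}$, and define $F(1-x)=\int_0^xg$. This $F$ is convex, so $\mathrm{opt}(0)=\int_0^1g^2\le1$.

Let $\hat f$ be $c$-competitive and put $\phi(x)=\hat f(1-x,0)$. For $x\le x_2$, competitiveness on the data $1-x$ gives
$$\int_0^x\phi^2\le c\,\mathrm{opt}(1-x)\le\frac{c\,F(1-x)^2}{1-x_2}=\frac{x^3}{3x_2^2}=\int_0^xg^4 .$$
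The functions $\phi$ and $g$ have the same integral, and $g=1$ beyond $x_2$. By Lemma 4.2 with $x_1=0$,
$$\int_0^1(\phi^2-g^2)=\int_0^1\big[(1-\phi)^2-(1-g)^2\big]\ge\frac{x_2}6=\frac1{8c+6}.\qquad∎$$

**Proof of Theorem 4.1(b).** We add an initial phase in which the reference is L\* and any estimator matching it must stay close to L\*. For convenience, rescale seeds and data to $[0,N]$, with Lebesgue measure on the seeds. This multiplies all squared norms by a common factor.

*The initial phase.* Let $\delta=10^{-3}$. There is a step function $F_0$ with jumps at $N=t_1>\dots>t_n>t_{n+1}=1$, excluding the last point, that has two properties:

* its L\* estimates $\ell_0$ satisfy $\ell_0(1)=1$;
* some function feasible for $F_0$ vanishes on $(0,1]$ and has squared norm at most $1+\delta$.

To obtain it, take the value $\ln(N/t_{j+1})$ on $(t_{j+1},t_j]$ and the value $\ln N$ on $(0,1]$. The function $1/u$ on $(1,N]$ is feasible and has squared norm below 1. As the partition is refined, the L\* estimate at 1 tends to $1-1/N$. Choose $N$ large and the partition fine, and divide by this estimate. From now on $F_0$ is fixed and $\epsilon\to0$.

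*The instance.* Put
$$K=\frac{1+\delta}{5\epsilon},\quad q=0.55,\quad J=\frac{q^3}{2K},\quad \eta=(1+\sqrt2)J,\quad x_1=\frac{\eta+J}q,\quad x_2=x_1+\frac{3(1-q^2)}{4K}.$$
Let $g(x)^2=\min\{1,\ q^2+\frac{4K}3(x-x_1)_+\}$ and $G(x)=\int_0^xg$. Using $\eta^2+J^2=2J(\eta+J)$, we get for $x\in[x_1,x_2]$
$$G(x)-\eta=\frac{g(x)^3}{2K},\qquad \int_0^xg^4=K\big(\eta^2+(G(x)-\eta)^2\big).\tag{8}$$

Define $F=\eta F_0$ on $(1,N]$, and $F(1-x)=\eta F_0(1)+(G(x)-\eta)_+$ for $x\in[0,1]$. On unrevealed outcomes, let $\hat g$ equal $\eta\ell_0$ on $(1,N]$ and $g(x)$ at seed $1-x$. Its cumulative at $1-x$ is $\eta F_0(1)-\eta+G(x)$, so this is feasible. On every data value $v>1$, the resulting estimator $\hat g$ is L\*.

Suppose $\hat f$ has both properties in the statement, and put $\phi(x)=\hat f(1-x,0)$.

*The estimator stays close to L\*.* Let $\eta e$ be the excess of $\hat f$ on data $0$, and let $r_j^2=\int_{t_j}^Ne^2$. For $v\in(t_{j+1},t_j]$, the function $y$ belonging to $v$ vanishes on $(0,t_j]$ and has norm at most $\eta\|\ell_0\|$. Expand $\|\hat f\|_v^2\le(1+\epsilon)\|\hat g\|_v^2$ using Lemma 2.1, and let $v\downarrow t_{j+1}$. This gives
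$$r_{j+1}^2\le2\|\ell_0\|\,r_j+\epsilon\|\ell_0\|^2 .$$
Since $r_1=0$ and $n$ is fixed, $r_{n+1}=o(1)$. By Lemma 2.1(a), the cumulatives of $\hat f$ and $\hat g$ at seed 1 differ by $\eta\int_1^Ne(u)\,du/u=o(1/K)$. Unbiasedness on data $0$ then gives $\int_0^1(\phi-g)=o(1/K)$.

*The loss.* For $x\in[x_1,x_2]$, the second property of $F_0$ gives
$$\mathrm{opt}(1-x)\le(1+\delta)\eta^2+\frac{(G(x)-\eta)^2}{1-x}.$$
Since $x_2\to0$, competitiveness and (8) imply $\int_0^x\phi^2\le\int_0^xg^4$ for small $\epsilon$. The initial phase contributes only $O(K^{-2})$ to $\|\hat g\|_0^2$. Lemma 4.2 therefore yields
$$\|\hat f\|_0^2-\|\hat g\|_0^2\ge\int_0^{x_2}(g^4-3g^2+2g)\,dx-o(1/K).$$
On $[x_1,x_2]$ we have $dx=3g\,dg/(2K)$, so $K$ times this integral equals
$$\Big(1+\frac1{\sqrt2}\Big)q^3(q^3-3q+2)+\frac18-q^3+\frac98q^4-\frac14q^6\ >\ 0.2013 .$$
For small $\epsilon$, the loss thus exceeds $1.005\,\epsilon$. But $\|\hat g\|_0^2\le1+o(1)$, so the loss is at most $(1+o(1))\epsilon$, a contradiction. ∎

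## 5 The L⁺ Estimator

Suppose the outcome reveals $f(v)$ with probability $\pi>0$. The HT estimate is then $f/\pi$ on revealing outcomes and zero on the others, so its expected square is $f^2/\pi$. This reference can be matched without any loss, at a ratio below 2.

Let $\kappa=3/4$, $\rho=\exp(\kappa)$ and $p=1-1/\rho$. For $t\in[0,1]$ define
$$D(t,r)=\inf_{u>t}\{F(u)+r(u-t)\},\qquad R(t,s)=\frac1\kappa\int_{\kappa s/\rho}^{\kappa s}D(t,r)\,\frac{dr}r-\frac{st}\rho,$$
with $R(t,0)=0$, and put $B(t)=\sup_{s\ge0}R(t,s)$. The *L⁺ estimator* is
$$\hat f^{+}(t,v)=-\frac d{dt}\max\{B(t),\mathcal L(t)\}.$$

**Theorem 5.1.** *The L⁺ estimator is unbiased, nonnegative and 1.99-competitive. For every $v$,*
$$\|\hat f^+\|_v^2\le\|\ell\|^2+0.091\,\mathrm{opt}(v).$$
*If $f(v)$ is revealed with probability $\pi>0$, then also $\|\hat f^+\|_v^2\le f(v)^2/\pi$.*

**Lemma 5.2.** *The function $b=-B'$ is feasible for $F$ and has cumulative $B$. Moreover,*
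$$B(t)\le F(t/p)\qquad\text{and}\qquad\|b\|^2\le\frac{\rho-1}{\kappa^2}\,\mathrm{opt}(F).$$

*Proof.* The function $D(t,\cdot)$ is continuous and nondecreasing, and $0\le D(t,r)\le\min\{F(t^+),r(1-t)\}$. So $B(1)=0$, and for $t>0$ the supremum defining $B(t)$ is attained at some $s\le\rho f/t$.

We claim that for $t'<t$,
$$R(t',s)-R(t,s)\ \text{ is nondecreasing in $s$ and lies in }[0,s(t-t')].\tag{9}$$
By uniform approximation, it suffices to treat step functions $F$ with finitely many jumps. Put $w(t)=\sup_{u>t}\frac{F(t^+)-F(u)}{u-t}$. Then $D(\cdot,r)$ is continuous and piecewise linear. Its slope is $-r$ where $r<w(t)$, and zero elsewhere. Hence
$$R(t',s)-R(t,s)=\int_{t'}^t\max\Big\{\frac s\rho,\ \min\Big\{\frac{w(u)}\kappa,\ s\Big\}\Big\}\,du,$$
which proves (9). In particular, $B$ is nonincreasing and locally Lipschitz on $(0,1]$.

Choosing $u=t/p$ in the definition of $D$ gives
$$R(t,s)\le F(t/p)+sp\,(t/p-t)-st/\rho=F(t/p).$$
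By (2), $D(0,r)=f-P(r)$. So $B(0^+)\ge R(0,s)$, which tends to $f$ as $s\to\infty$. This proves feasibility.

Let $B_s(t)=\max_{s'\le s}R(t,s')$. By (9), $0\le-B_s'\le s$. Also, $B-B_s$ is nonincreasing. To see this, let $t'<t$ and let $s^*$ attain $B(t)$. If $s^*\le s$, then $B(t)-B_s(t)=0$. Otherwise (9) gives
$$B(t')-B(t)\ge R(t',s^*)-R(t,s^*)\ge B_s(t')-B_s(t).$$
Consequently $(b-s)_+\le-(B-B_s)'$ almost everywhere, and
$$\int_0^1(b-s)_+\,dt\le f-R(0,s)=\frac1\kappa\int_{\kappa s/\rho}^{\kappa s}P(r)\,\frac{dr}r .$$
Integrating over $s$ gives $\frac12\|b\|^2\le\frac{\rho-1}{\kappa^2}\int_0^\infty P$. Now apply (3). ∎

**Proof of Theorem 5.1.** The maximum of two feasible cumulatives is a feasible cumulative, so $\hat f^+$ is an estimator. For any two cumulatives $X$ and $Z$,
$$\|\max\{X,Z\}'\|^2+\|\min\{X,Z\}'\|^2=\|X'\|^2+\|Z'\|^2.\tag{10}$$

*Competitiveness.* The function $\mathcal L$ is convex, so it is its own hull. The cumulative $\min\{B,\mathcal L\}$ lies below it and has the same total. By (F2), $\|\min\{B,\mathcal L\}'\|\ge\|\ell\|$. Thus (10) gives $\|\hat f^+\|_v^2\le\|b\|^2$, and $(\rho-1)/\kappa^2<1.986$.

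*Comparison with L\*.* For $m\le f$, let $F^m=\min\{F,m\}$, and let $B^m$ be constructed from $F^m$. The cumulative $\min\{B^m,\mathcal L\}$ has total $m$ and lies below $F^m(\cdot/p)$. Its derivative therefore has squared norm at least $\mathrm{opt}(F^m)/p$. By (10) and Lemma 5.2,
$$\|\max\{B^m,\mathcal L\}'\|^2\le\|\ell\|^2+d\cdot\mathrm{opt}(F^m),\qquad d=\frac{\rho-1}{\kappa^2}-\frac\rho{\rho-1}=0.0905\ldots\tag{11}$$
Taking $m=f$ gives the stated comparison.

*Comparison with HT.* We have $F=f$ on $(0,\pi)$. Since $\|\ell\|=\|y\|$, the advantage of L\* over HT is
$$\Gamma=\frac{f^2}\pi-\|\ell\|^2=\int_\pi^\infty\frac{f^2-(f-F(u))^2}{u^2}\,du\ \ge0 .$$
By (3), $\mathrm{opt}(F^m)=2\int_0^m\sigma$ is continuous and nondecreasing in $m$. Let $m^*$ be the largest $m\le f$ with $d\cdot\mathrm{opt}(F^m)\le\Gamma$. By (11), it suffices to show that $\max\{B,\mathcal L\}=\max\{B^{m^*},\mathcal L\}$. Since $B^m$ is nondecreasing in $m$, we need only find, for each $t$ with $B(t)>\mathcal L(t)$, some $m\le m^*$ with $B^m(t)=B(t)$.

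Fix such a $t$, and let $s>0$ attain $B(t)$. Put $r=\kappa s/\rho$ and $m=D(t,\kappa s)$. Replacing $F$ by $F^m$ replaces $D$ by $\min\{D,m\}$. This leaves $R(t,s)$ unchanged, so $B^m(t)=B(t)$.

The condition $\partial_sR(t,s)=0$ reads $m=D(t,r)+rt$. Together with $m\le F(t^+)$, it gives
$$m-F(u)\le ru\qquad\text{for all }u>0.\tag{12}$$
So the hull of $F^m$ has slopes of absolute value at most $r$, and $\mathrm{opt}(F^m)\le mr$.

Next,
$$m-t\lambda(m)\le\mathcal L(t)<B(t)\le m-rt/\kappa,$$
so $\lambda(m)>4r/3$. Put $\xi=r\pi/m$. Since $\lambda(m)\le m/\pi$, we have $\xi<1$. By (12),
$$\lambda(m)\le\int_\pi^\infty\frac{\min\{m,ru\}}{u^2}\,du=r\Big(1+\ln\frac1\xi\Big),$$
and hence $\ln(1/\xi)>1/3$.

Finally, $x^2-(x-F(u))_+^2$ is nondecreasing in $x\ge0$. Comparing $x=f$ with $x=m$ and using (12), we obtain
$$\Gamma\ge\int_\pi^{m/r}\Big(\frac{m^2}{u^2}-r^2\Big)du=mr\Big(\xi+\frac1\xi-2\Big)\ge mr\,(\ln\xi)^2>\frac{mr}9\ge d\cdot\mathrm{opt}(F^m).$$
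Therefore $m\le m^*$. ∎

## 6 Conclusion

Any estimator for a monotone estimation problem can be given a worst-case guarantee. A loss of $1+\epsilon$ in expected square buys a competitive ratio of order $1/\epsilon$, and this order is optimal. The guarantees hold for each data vector, so they carry over to averages under any prior and to the variance of sums over independently sampled items.

Three questions remain open. The leading constant is exactly $1/8$ for one preferred vector, but for a general reference we have only placed it between $1/5$ and $1/4$. We have not determined the least ratio compatible with dominating HT. Lastly, the throttled and L⁺ estimators are explicit, but their admissible improvements on infinite domains come from a compactness argument, and a direct construction would be useful.

## References

[1] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson. Learning augmented energy minimization via speed scaling. In *NeurIPS*, 2020. arXiv:2010.11629.

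[2] N. Bansal, H.-L. Chan, D. Katz, and K. Pruhs. Improved bounds for speed scaling in devices obeying the cube-root rule. *Theory of Computing*, 8:209–229, 2012.

[3] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *J. ACM*, 54(1), 2007.

[4] A. Brown, P. R. Halmos, and A. L. Shields. Cesàro operators. *Acta Sci. Math. (Szeged)*, 26:125–137, 1965.

[5] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

[6] E. Cohen. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490, 2014.

[7] E. Cohen and H. Kaplan. What you can do with coordinated samples. In *RANDOM*, 2013. arXiv:1206.5637.

[8] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23:396–407, 1952.

[9] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 47:663–685, 1952.

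[10] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, pages 374–382, 1995.
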